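\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\nal}{NAL$_1$}
\newcommand{\sfor}{\Rrightarrow}
\newcommand{\imp}{\Rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{{\downarrow}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\at}{\mathsf{at}}
\newcommand{\seq}{\mathit{seq}}
\newcommand{\out}{\mathit{out}}
\newcommand{\FK}{\mathbf{F}_{\omega^{\omega^\omega}}}

\begin{document}

\title{Nexus Authorization Logic (NAL) without Groups:\\
The Complexity of the Propositional Fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirsch and Clarkson [2012] revised the proof system of Nexus
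Authorization Logic (NAL) in order to remove the Unit axiom. The cost of
that revision is determined here for propositional formulas over
$\mathsf{says}$ and unrestricted delegation, in the system without group
principals. Derivability is proved decidable and complete for the
fast-growing class $\FK$, so it is not even hyper-Ackermannian. With
Unit, the propositional logic is known to be \textsc{Pspace}-complete.
The result also holds for the successor logic FOCAL.
\end{abstract}

\section{Introduction}

In a system built on an authorization logic, a request is granted when a
formula has been proved. So it matters how hard proofs are to find and
how long they must be. Nexus Authorization Logic (NAL), due to Schneider
et al.~\cite{SWS11}, is such a logic. Hirsch and Clarkson~\cite{HC12}
observed that it derives Unit, the principle that every principal says
every truth. They gave a revised system, \nal, designed to keep only
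Necessitation. Their later logic FOCAL~\cite{HC13} retains that design
but omits group principals, subprincipals, and restricted delegation.

Adding Unit to the propositional rules of \nal{} yields the logic
ICL$^{\Rightarrow}$ of Garg and Abadi~\cite{GA08}, which is
\textsc{Pspace}-complete. Decidability is also known for
BL$_{\mathrm{sf}}$~\cite{GGR12}, which has different axioms for
$\mathsf{says}$ and no hand-off rule. For propositional \nal{} or FOCAL,
we know of no published decision procedure, and of no published lower
bound beyond the \textsc{Pspace}-hardness of constructive
logic~\cite{Sta79}.

Here, we settle both questions. Our results concern \emph{propositional}
formulas, built from atoms, connectives, $\mathsf{says}$, and
unrestricted delegation. Derivations may use all of \nal{} except group
principals.

\begin{theorem}\label{thm:main}
Derivability of propositional formulas in \nal{} without group
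principals is decidable and $\FK$-complete. The same holds for FOCAL.
\end{theorem}

The class $\FK$ lies strictly above the Ackermannian class
$\mathbf F_\omega$ and the hyper-Ackermannian class
$\mathbf F_{\omega^\omega}$ of lossy channel systems~\cite{CS08,Sch16}.
It is known from timed-arc Petri nets and data nets~\cite{HSS12}. So the
metatheory begun in~\cite{HC12} can be extended to a decision procedure
for this fragment, but no hyper-Ackermannian function bounds the running
time, or even the size of shortest proofs.

The lower bound comes from the three rules for $\mathsf{says}$. The first
two let a delegation push a principal onto a stack of modalities. The
third, which corresponds to density of the accessibility relations, lets
a proof operate on one set of stacks while leaving the others untouched.
Sets of stacks can encode ordinals below
$\omega^{\omega^{\omega^\omega}}$. For the upper bound, we construct
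finite countermodels, and density is again the main obstacle.

We assume that the reader knows the Kripke semantics of constructive
logic~\cite{TvD88} and basic ordinal arithmetic. The facts we need about
fast-growing complexity are stated where they are used.

\section{Syntax}

Let $p,q$ range over constants that name principals, and $r$ over nullary
relations. The propositional formulas are
\[
\phi ::= \mathsf{true}\mid\mathsf{false}\mid r\mid p\sfor q\mid
\phi\wedge\phi\mid\phi\vee\phi\mid\phi\imp\phi\mid\neg\phi\mid
p\mathrel{\mathsf{says}}\phi .
\]
We abbreviate $p\mathrel{\mathsf{says}}\phi$ to $[p]\phi$, and treat
$\neg\phi$ as the equivalent $\phi\imp\mathsf{false}$. The number of
principals is not bounded in advance. We write $P$ for a finite nonempty
set containing those under discussion.

A \emph{subword} of a word is obtained by deleting any letters. For a set
or single word $X$, let $\dn X$ be the set of its subwords. Let $\eps$ be
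the empty word, and let $a^{-1}X=\{v : av\in X\}$.

\section{Proof System}

The judgment $\Gamma\vdash\phi$ means that $\phi$ is derivable from a
finite subset of $\Gamma$ by the rules of~\cite[figures 1 and 2]{HC12},
with no group term in the derivation. The \emph{propositional rules} are
those of constructive natural deduction, the three rules
\[
\frac{\Gamma\vdash\phi}{[p]\Gamma\vdash[p]\phi}\qquad
\frac{[p]\Gamma\vdash\phi}{[p]\Gamma\vdash[p]\phi}\qquad
\frac{\Gamma\vdash[p]\phi}{[p]\Gamma\vdash[p]\phi},
\]
and four rules for delegation. The latter make $\sfor$ reflexive and
transitive, infer $[q]\phi$ from $p\sfor q$ and $[p]\phi$, and infer
$p\sfor q$ from $[q](p\sfor q)$. The last of these is \emph{hand-off}.
The second and third displayed rules yield
\[
[p]\phi\vdash[p][p]\phi\qquad\text{and}\qquad[p][p]\phi\vdash[p]\phi .
\]
The remaining rules govern quantifiers, equality, subprincipals, and
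restricted delegation.

Fix an atom $e$. For each word $v$ of principals, define a formula
$\st v$ by
\[
\st\eps=e,\qquad \st{pv}=\st v\wedge[p]\st v .
\]

\begin{lemma}[Stacks]\label{lem:stacks}\leavevmode
\begin{enumerate}
\item[(a)] If $\st v\vdash\st u$, then $\st{pv}\vdash\st{pu}$.
\item[(b)] If $u$ is a subword of $v$, then $\st v\vdash\st u$.
\item[(c)] From $p\sfor q$ and $\st{pv}$ one derives $[q]\st{pv}$, hence
$\st{qpv}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first $\mathsf{says}$ rule gives (a). Together with
$\st{pv}\vdash\st v$, that gives (b). For (c), $\st{pv}$ entails
$[p]\st v$ and $[p][p]\st v$, hence $[p]\st{pv}$. Now apply the
delegation.
\end{proof}

\begin{example}
From $\st a$, $a\sfor b$, and $b\sfor c$ one derives $[c]\st{ba}$.
Principal $c$ need not believe either delegation, yet its beliefs record
that $b$ was pushed onto $a$. Under Unit, every $\st v$ is equivalent to
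$e$, and no such record exists.
\end{example}

\section{Semantics}

The semantics of~\cite{HC12} reads $p\sfor q$ as an inclusion between
entire accessibility relations. The proof system does not make a true
delegation known to other principals, so we use an inclusion at one
world. Local inclusions have been studied in epistemic
logic~\cite{DHK09,BS20,BHK23}.

\paragraph*{Local models.}
A \emph{local model} has a preordered set $(W,\le)$ of worlds and a
relation $A_p$ on $W$ for each $p\in P$. Each world $w$ has a set of true
atoms and a preorder $\preceq_w$ on $P$, both increasing along $\le$.
Write $A_p(w)$ for the set of $A_p$-successors of $w$. We impose four
conditions.
\begin{itemize}
\item \textbf{M1.} If $w\le w'\mathrel{A_p}u'\le u$, then
$w\mathrel{A_p}u$.
\item \textbf{M2.} Each $A_p$ is transitive and dense, that is,
$A_p\circ A_p=A_p$.
\item \textbf{M3.} If $p\preceq_w q$, then $A_q(w)\subseteq A_p(w)$.
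\item \textbf{M4.} If $p\preceq_u q$ for all $u\in A_q(w)$, then
$p\preceq_w q$.
\end{itemize}
The connectives have their constructive meanings. Formula $p\sfor q$
holds at $w$ iff $p\preceq_w q$, and $[p]\phi$ holds at $w$ iff $\phi$
holds throughout $A_p(w)$.

\begin{lemma}[Soundness and completeness]\label{lem:complete}
A propositional formula is derivable iff it holds at every world of every
local model. It is then derivable by the propositional rules alone.
\end{lemma}

\begin{proof}
To interpret a derivation, let quantifiers range over $P$ and let
equality be identity. Interpret function symbols outside $P$ as constant
functions, and relations of positive arity as empty. Read
$\tau_1.\tau_2$ as $\tau_1$, and restricted delegation as unrestricted
delegation. Truth is monotone by M1, so the constructive rules are sound.
The $\mathsf{says}$ rules are sound by M2. The delegation and
subprincipal rules are sound by M3, M4, and the preorder laws.

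Conversely, take the consistent prime theories of the propositional
rules, ordered by inclusion. Let $w/p=\{\phi:[p]\phi\in w\}$, which is
deductively closed, and put $w\mathrel{A_p}u$ iff $w/p\subseteq u$. Read
atoms and delegations off the theories. By the usual prime extension
argument, a formula holds at $w$ iff it belongs to $w$. Conditions M1,
M3, M4, and transitivity follow directly.

For density, let $w/p\subseteq u$. Suppose that $w/p$ contained
$[p]\chi_1\vee\dots\vee[p]\chi_n$ with all $\chi_i\notin u$. Then $w$
would contain $[p][p]\bigvee_i\chi_i$, hence $[p]\bigvee_i\chi_i$,
contradicting primeness of $u$. So $w/p$ has a prime extension $z$ that
omits $[p]\chi$ for all $\chi\notin u$. Then
$w\mathrel{A_p}z\mathrel{A_p}u$.
\end{proof}

FOCAL includes the propositional rules and is contained in group-free
\nal. It therefore has the same propositional theorems.

\section{Machines}

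We first prove the lower bound for machines whose registers hold sets of
words. The plan is to compute a large budget, spend it on a simulation,
and then undo the computation to detect any loss. That plan is
standard~\cite{Urq99,CS08,Schn10,HSS12}. Our task is to carry it out on
subword-closed sets.

\paragraph*{Complexity classes.}
Following Schmitz~\cite{Sch16}, let $F_0(x)=x+1$,
$F_{\beta+1}(x)=F_\beta^{x+1}(x)$, and $F_\lambda(x)=F_{\lambda(x)}(x)$
for limit $\lambda$, where
\[
(\delta+\omega^{\beta+1})(x)=\delta+\omega^\beta\cdot(x+1),\qquad
(\delta+\omega^\lambda)(x)=\delta+\omega^{\lambda(x)} .
\]
Put $\kappa=\omega^{\omega^\omega}$. The class $\mathscr F_{<\kappa}$
consists of the functions computable in time bounded by a finite iterate
of some $F_\beta$ with $\beta<\kappa$. The class $\mathbf F_\kappa$
consists of the problems decidable in time $F_\kappa(f(n))$ for some
$f\in\mathscr F_{<\kappa}$. The halting problem for Minsky machines of
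size $n$ whose counter sum stays at most $F_\kappa(n)$ is
$\mathbf F_\kappa$-complete under $\mathscr F_{<\kappa}$
reductions~\cite[\S2.3.2]{Sch16}.

\paragraph*{Set machines.}
A \emph{set machine} has a finite alphabet, finitely many registers, and
a finite directed graph of states with an initial and a final state. Each
register holds a subword-closed set of words, initially $\{\eps\}$. Each
non-final state carries one of the instructions
\[
Y\gets Y\cup X,\quad Y\gets Y\cup\dn(aX),\quad Y\gets Y\cup a^{-1}X,\quad
X\gets\emptyset,\quad \mathsf{test}\ X,
\]
where $X\ne Y$. A step executes the instruction and follows any outgoing
edge. A test blocks if $X$ is empty. The machine \emph{accepts} if some
run reaches the final state.

Scratch registers, one of which keeps the value $\{\eps\}$, let us
overwrite a register as well as add to it. They also implement the
following command, for any relation $R$ that is \emph{rational}, i.e.,
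accepted by a nondeterministic one-way multitape finite automaton:
\begin{quote}
choose $x_1\in X_1,\dots,x_r\in X_r$ and $y_1,\dots,y_s$ with
$(\vec x,\vec y)\in R$, and store each $\dn y_j$ in $Y_j$.
\end{quote}
To do so, copy each $X_i$ and simulate the automaton. For each letter $a$
of $x_i$, apply $a^{-1}$ to the copy. At the end the copy is nonempty iff
$x_i\in X_i$, and we test this. Prefix the letters of $y_j$, as they
appear, to a scratch register, and then reverse its content by the same
method. The reversal may also produce a proper subword of $y_j$. All
instructions are monotone in the register contents, so those extra runs
do not affect acceptance.

\paragraph*{Words.}
Let $\Sigma=\{1,\dots,k\}$. We order $\Sigma^*$ by recursion on $k$, in
the manner of de Jongh and Parikh~\cite{dJP77}. Split a word as
$v_0kv_1\cdots kv_j$ into \emph{blocks} $v_i$ over $\{1,\dots,k-1\}$.
Compare words first by $j$, and then lexicographically by their blocks.
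Let $\nu(w)$ be the least word $v>w$ with $|v|\le|w|$, if there is one.

\begin{lemma}\label{lem:words}
The order $<$ is a well-order that extends the subword order, and $w1$ is
the successor of $w$. Both $<$ and the graph of $\nu$ are rational, with
automata computable in time polynomial in $k$.
\end{lemma}

\begin{proof}
Use induction on $k$. For $k=1$, words are compared by length, and $\nu$
is nowhere defined. Let $k>1$. Deleting a letter lowers either $j$ or one
block, and appending $1$ replaces the last block by its successor. That
gives the first sentence. An automaton for $<$ either checks that the
first word has fewer $k$'s, or checks that the numbers agree and compares
the first pair of different blocks.

If $w\in k^*$, then $\nu(w)$ is undefined. Otherwise write $w=uvk^t$,
where $v$ is the last nonempty block. With $\nu'$ the function for $k-1$,
\[
\nu(w)=\begin{cases}
u\,\nu'(v)\,k^t & \text{if } v\notin(k-1)^*,\\
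u'\,1\,k^{t+1} & \text{if } v\in(k-1)^* \text{ and } u=u'k,\\
k^{t+1} & \text{if } v\in(k-1)^* \text{ and } u=\eps.
\end{cases}
\]
Indeed, a larger word of length at most $|w|$ that keeps $u$ and the
number of $k$'s must replace $v$ by a larger block of length at most
$|v|$. If there is no such block, the smallest change is to take the
successor of the preceding block. If there is no preceding block, a $k$
must be added. Each case is a concatenation of rational relations, and
only the first uses $\nu'$.
\end{proof}

\paragraph*{Sequences.}
A \emph{sequence} $\alpha$ consists of words
$\alpha_1\ge\alpha_2\ge\cdots$ over $\Sigma$, almost all empty. We omit
empty entries. Sequences are well-ordered lexicographically. Let $O_c$ be
the finite set of sequences with at most $c$ nonempty entries, each of
length at most $c$.

Given $n$, put $k=n+3$ and $c_0=2(3k+1)^k$. Let $\theta^{c_0}$ be the
sequence whose only entry is the one-letter word $k$, and let
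\[
\theta^{c+1}=\max\{\alpha\in O_{c+1}:\alpha<\theta^c\}.
\]
This descent reaches the empty sequence at some index $c=B$.

\begin{lemma}\label{lem:budget}
$B\ge F_\kappa(n)$.
\end{lemma}

\begin{proof}
Suppose that $\theta^{c_0}>\gamma^1>\dots>\gamma^r$ with
$\gamma^s\in O_{c_0+s}$. Induction gives $\gamma^s\le\theta^{c_0+s}$, so
$B\ge c_0+r$. We construct such a chain.

Evaluate $F_\kappa(n)=F_{\omega^{\omega^{n+1}}}(n)$ by rewriting
expressions $F_{\beta_1}(\cdots F_{\beta_m}(x))$ at the innermost
function. A step either deletes $\beta_m=0$ and increments $x$, or
replaces $\beta_m=\beta+1$ by $x+1$ copies of $\beta$, or replaces a
limit $\beta_m$ by $\beta_m(x)$. The lists $(\beta_1,\dots,\beta_m)$ are
non-increasing, and they decrease lexicographically. There are at least
$F_\kappa(n)-n$ steps. After $t\ge1$ steps, $x\le n+t$ and
$m\le1+t(n+t)$. Moreover, each $\beta_i$ is below
$\omega^{\omega^{n+1}}$, and the coefficients in the Cantor normal forms
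of $\beta_i$ and of its exponents are at most $x+1$.

Code the ordinals below $\omega^{\omega^{j-1}}$ by words over
$\{1,\dots,j\}$. For $j=1$, use unary notation. For $j>1$, expand in base
$\omega^{\omega^{j-2}}$, code the digits recursively, and separate them
by the letter $j$. This code is strictly increasing. If the coefficients
just mentioned are at most $y$, its length is less than $(y+1)^j$. Take
$j=k-1$ and append $11$ to each code, so that all codes exceed the word
$1$. The list after $t$ steps becomes a sequence in $O_{N_t}$ below
$\theta^{c_0}$, where $N_t=(t+3k)^k$.

Replace that sequence by $N_t$ sequences, obtained by appending $i$
entries equal to $1$ for $i=N_t-1,\dots,0$. They lie in $O_{2N_t}$, and
the resulting chain still decreases. Since $(1+1/(3k))^k<3/2$, we have
$2N_{t+1}\le3N_t$. By induction,
$2N_t\le c_0+N_1+\dots+N_{t-1}$. So the chain has the required form, and
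$B\ge c_0+F_\kappa(n)-n$.
\end{proof}

\paragraph*{Programs.}
Add a letter $0$ to the alphabet, and let $v,w$ range over $\Sigma^*$. A
register $C$ represents a number $c$ by holding $\dn0^c$. A register
$D\subseteq0^*\Sigma^*$ represents the sequence
\[
\seq(D)_i=\max\bigl(\{\eps\}\cup\{w:0^iw\in D\}\bigr)\qquad(i\ge1),
\]
which is non-increasing because $D$ is subword-closed. We use three
procedures. In each, $\alpha$ is the initial value of $\seq(D)$. To
\emph{store} or \emph{add} a word means to do so with all its subwords.
Every choice below is rational, by lemma~\ref{lem:words}.

\medskip\noindent\textsc{Copy}. Set $T\gets D$, $E\gets\{\eps\}$, and
$I\gets\{\eps\}$. Then perform any number of rounds. A round sets
$T\gets0^{-1}T$ and $I\gets\dn(0I)$, chooses $0^j\in I$ and $w\in T$, and
adds $0^jw$ to $E$.

\medskip
After $i-1$ rounds, $T=\{y:0^{i-1}y\in D\}$ and $I=\dn0^{i-1}$. Also
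$E\subseteq D$, and every word of $E$ has fewer than $i$ zeros. If
$\alpha_1,\dots,\alpha_{i-1}$ are nonempty, some run achieves
$\seq(E)=(\alpha_1,\dots,\alpha_{i-1})$.

\medskip\noindent\textsc{Down}.
\begin{enumerate}
\item Increment $c$ and run \textsc{Copy}.
\item Choose $0w\in T$ and $v<w$, and store $v$ in $V$.
\item Choose $v\in V$ and $0^j\in C$ with $|v|\le j$, and store $v$ in
$V$.
\item Choose $v\in V$ and $0^j\in C$, add $0^jv$ to $E$, and set
$D\gets E$.
\end{enumerate}

\noindent\textsc{Up}.
\begin{enumerate}
\item Set $D\gets D\cup C$. Choose $0^jw\in D$ with $0^j\in C$. Set $c$
to $j$ and store $w$ in $V$.
\item Either choose $w\in V$ and store $w1$ in $V$; or choose $w\in V$
and $0^j\in C$ with $j\le|w|$ and $\nu(w)$ defined, set $c$ to $j$, and
store $\nu(w)$ in $V$.
\item Run \textsc{Copy}. After each round, choose $v\in V$ and $w\in T$
with $v\le w$, and store $v$ in $V$.
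\item Choose $v\in V$ and $0^j\in I$, add $0^{j+1}v$ to $E$, and set
$D\gets E$.
\item Decrement $c$, blocking if $c=0$.
\end{enumerate}

\begin{lemma}\label{lem:down}
Start with $c=c_0$ and $D=\dn(0k)$. After any number of completed calls
to \textsc{Down}, $c\le B$. Some run reaches $c=B$.
\end{lemma}

\begin{proof}
Every $0^jw\in D$ keeps $j\le c$ and $|w|\le c$, so $\seq(D)\in O_c$.
Consider a call with $i-1$ rounds and result $\alpha'$. The added word
satisfies $v<\alpha_i$. Hence $\alpha'_l\le\alpha_l$ for $l<i$, and
$\alpha'_i<\alpha_i$. So $\alpha'<\alpha$. By induction
$\seq(D)\le\theta^c$, and no call that starts with $c=B$ can finish.

For the second claim, let $\alpha=\theta^{c-1}$ have last nonempty entry
$\alpha_i$. Let $v$ be the greatest word below $\alpha_i$ of length at
most $c$. Then $\theta^c=(\alpha_1,\dots,\alpha_{i-1},v,\dots,v)$, with
$c$ entries, and \textsc{Down} can produce that sequence.
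\end{proof}

\begin{lemma}\label{lem:up}
Start with $c\le B$ and $D=\{\eps\}$. Repeated calls to \textsc{Up} can
reach $c\ge c_0$ and $0k\in D$ iff initially $c=B$.
\end{lemma}

\begin{proof}
Consider a completed call with $i-1$ rounds and result $\alpha'$. Let
$c'$ be the value of $c$ before step 5. We claim that
\begin{equation}\label{eq:up}
\gamma\in O_{c'}\text{ and }\alpha<\gamma\quad\text{imply}\quad
\alpha'\le\gamma .
\end{equation}
Let $l$ be the first index at which $\alpha$ and $\gamma$ differ. Then
$l\le c'$, and $c'$ is at most the $j$ of step 1. So the words $w$ of
steps 1 and 2 satisfy $w\le\alpha_l<\gamma_l$, whence $w1\le\gamma_l$. In
the second option of step 2, $|\gamma_l|\le c'\le|w|$, whence
$\nu(w)\le\gamma_l$. The word $v$ of step 4 is therefore at most
$\gamma_l$. By step 3, it is also at most $\alpha_1,\dots,\alpha_{i-1}$.
So $\alpha'$ is entrywise at most
$(\alpha_1,\dots,\alpha_{i-1},v)$. If $l<i$, that sequence is
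lexicographically below $\gamma$. If $l\ge i$, it is entrywise at most
$\gamma$, since $v\le\gamma_l\le\gamma_i$. This proves~\eqref{eq:up}.

Call the registers \emph{deficient} if $c<c_0$, or else
$\seq(D)<\theta^c$. A call preserves deficiency. For if $c'-1\ge c_0$,
then $\alpha<\theta^c\le\theta^{c'}$, and \eqref{eq:up} gives
$\alpha'\le\theta^{c'}<\theta^{c'-1}$. A start with $c<B$ is deficient,
and the target is not.

Conversely, let $\alpha=\theta^c$ with $c>c_0$. Its successor in $O_c$ is
$\theta^{c-1}$. So some word of length at most $c$ exceeds $\alpha_c$.
Let $v$ be the least such word. It is $\alpha_c1$ if $|\alpha_c|<c$, and
$\nu(\alpha_c)$ otherwise. Let $i$ be least with $\alpha_i=\alpha_c$.
Then $(\alpha_1,\dots,\alpha_{i-1},v)$ belongs to $O_c$ and exceeds
$\alpha$, and \textsc{Up} can produce it with $c'=c$. By~\eqref{eq:up},
it is $\theta^{c-1}$. Thus a run leads from $\theta^B$ to
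$\theta^{c_0}$.
\end{proof}

\begin{theorem}\label{thm:machines}
Acceptance by set machines is $\mathbf F_\kappa$-hard.
\end{theorem}

\begin{proof}
Given a Minsky machine of size $n$, build in exponential time a set
machine with three phases. The first phase is that of
lemma~\ref{lem:down}. The second simulates the Minsky machine, with
counters represented like $c$. An increment moves a unit from $c$ to the
counter, and a decrement moves a unit back. A zero branch resets the
counter without checking it. When the simulation halts, any number of
units are moved back to $c$. The third phase is that of
lemma~\ref{lem:up}, and it accepts after checking $0^{c_0}\in C$ and
$0k\in D$.

In the second phase, the sum of $c$ and the counters never grows, and it
drops at any incorrect zero branch. So the third phase can begin with
$c=B$ iff the Minsky machine halts with counter sum always at most $B$.
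Now apply lemmas~\ref{lem:budget} and~\ref{lem:up}.
\end{proof}

\section{Hardness}

The logic cannot distinguish $[p]$ from $[p][p]$. We therefore first make
machines insensitive to repeated letters.

\paragraph*{Stuttering machines.}
Call a set of words \emph{closed} if it is closed under deleting a letter
and under doubling a letter. A \emph{stuttering machine} is like a set
machine, but its registers hold closed sets, initially $\#^*$ for a new
letter $\#$. Its instructions are $X\gets\emptyset$, $\mathsf{test}\ X$,
and the \emph{transfers}
\[
Y\gets Y\cup f_{a,b}(X),\qquad\text{where }X\ne Y\text{ and }
f_{a,b}(L)=b^*(a^{-1}L\cup b^{-1}L).
\]
These operations preserve closed sets.

Stuttering machines simulate set machines exactly. Let $d(v)$ result from
$v$ by contracting each run of equal letters to one letter and then
erasing $\#$. Represent a subword-closed set $X$ by the closed set
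$L=\{v:d(v)\in X\}$. Since $\#^{-1}L=\#^*L=L$, for $a\ne\#$ we have
\[
f_{\#,\#}(L)=L,\qquad f_{a,\#}(f_{\#,a}(L))=\#^*a^*L,\qquad
f_{\#,\#}(f_{a,a}(L))=\{v:a\#v\in L\}.
\]
These sets represent $X$, $\dn(aX)$, and $a^{-1}X$. One extra register
holds the intermediate value. By duplicating states, we also ensure that
no state has an edge to itself.

\paragraph*{The formula.}
Fix such a machine, with initial state $q_0$ and final state $q_f$. Its
letters and registers form a set $P_0$ of principals. The other
principals are $m$ and, for each state $q$, two principals $q$ and
$\hat q$. The atoms are $e$, $g$, and an atom $\at_q$ for each state. Let
$\pi$ be the conjunction of $\at_{q_f}\imp g$ and of the formulas
$\at_q\imp\chi$, where $q\ne q_f$ and $\chi$ is one of the following.
\begin{itemize}
\item \textbf{P1.} The delegation $m\sfor q$, and $X\sfor q$ for each
register $X$ such that the instruction of $q$ is not $X\gets\emptyset$.
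\item \textbf{P2.} If $q$ carries $Y\gets Y\cup f_{a,b}(X)$, the
delegations $X\sfor\hat q$ and $\hat q\sfor q$, and
\[
[\hat q]\bigl([\hat q]g\vee
(a\sfor b\,\wedge\,b\sfor Y\,\wedge\,Y\sfor\hat q)\bigr).
\]
\item \textbf{P3.} For each edge from $q$ to $q'$, the formula
$\bigl(\chi_q\wedge[q](\at_{q'}\imp g)\bigr)\imp g$. Here $\chi_q$ is
$[X]e$ if $q$ tests $X$, and $\mathsf{true}$ otherwise.
\end{itemize}
Put $\pi^*=\pi\wedge[m]\pi$ and
\[
\Phi=\Bigl(\pi^*\wedge\at_{q_0}\wedge\bigwedge_X\st{X\#}\Bigr)\imp g .
\]

\begin{lemma}\label{lem:derive}
If the machine accepts, then $\vdash\Phi$.
\end{lemma}

\begin{proof}
For a configuration $\sigma$ with state $q$ and register contents $L_X$,
let $\Gamma_\sigma$ consist of $\pi^*$ and all $\st{Xv}$ with $v\in L_X$.
We prove $\Gamma_\sigma,\at_q\vdash g$ by induction on the length of an
accepting run from $\sigma$. That suffices, since $\st{X\#}$ entails
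every $\st{X\#^i}$ by lemma~\ref{lem:stacks}. The case $q=q_f$ is
immediate.

Let the run step from $\sigma$ to $\sigma'$, with state $q'$. We claim
that
\begin{equation}\label{eq:step}
\Gamma_\sigma,\at_q\vdash[q](g\vee\chi)\qquad
\text{for every }\chi\in\Gamma_{\sigma'} .
\end{equation}
For $\pi^*$, use $\pi^*\vdash[m]\pi^*$ and P1. For a word that stays in
its register, use P1 and lemma~\ref{lem:stacks}(c). Otherwise $q$ carries
a transfer and $\chi=\st{Yb^iv}$, where $cv\in L_X$ for some
$c\in\{a,b\}$. From $\st{Xcv}$ and $X\sfor\hat q$ we get
$[\hat q]\st{cv}$.

Now reason under $[\hat q]$, by cases on the disjunction in P2. The first
case gives $[\hat q]g$. In the second, lemma~\ref{lem:stacks} leads from
$\st{cv}$ to $\st{Yb^{i+1}cv}$, then to $\chi$, and then to
$[\hat q]\chi$. Hence $[\hat q][\hat q](g\vee\chi)$. The third
$\mathsf{says}$ rule removes one $[\hat q]$, and $\hat q\sfor q$
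yields~\eqref{eq:step}.

By induction, finitely many $\chi\in\Gamma_{\sigma'}$ entail
$\at_{q'}\imp g$. So do the corresponding formulas $g\vee\chi$. Thus
\eqref{eq:step} gives $[q](\at_{q'}\imp g)$. If $q$ tests $X$, then
$\eps\in L_X$, so $[X]e$ is derivable too. Finally, P3 gives $g$.
\end{proof}

\begin{lemma}\label{lem:refute}
If the machine does not accept, then $\Phi$ fails in a local model.
\end{lemma}

\begin{proof}
The order $\le$ is equality. There are four kinds of worlds $w$, each
with a closed set $K_w\subseteq P_0^*$.
\begin{itemize}
\item Each reachable configuration $\sigma$ is a world, with
$K_\sigma=\bigcup_XX^*L_X$. If its state is $q$, then $\preceq_\sigma$ is
generated by the delegations in P1 and, for a transfer, by
$X\preceq\hat q\preceq q$.
\item If $\sigma$ is about to execute $Y\gets Y\cup f_{a,b}(X)$, there is
a world $z_\sigma$ with $K_{z_\sigma}=X^*L_X\cup Y^*f_{a,b}(L_X)$. Its
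preorder is generated by $a\preceq b\preceq Y\preceq\hat q$.
\item World $\top$ has $K_\top=P_0^*$ and the identity preorder.
\item World $\bot$ has $K_\bot=\emptyset$ and the identity preorder.
\end{itemize}
Atom $e$ holds where $K_w\ne\emptyset$, atom $g$ holds only at $\top$,
and $\at_q$ holds exactly at configurations with state $q$.

Let $A_m$ relate all pairs of worlds. For $p\in P_0$, let
$w\mathrel{A_p}u$ iff $p^{-1}K_w\subseteq K_u$. Relations $A_q$ and
$A_{\hat q}$ contain every pair $(w,\top)$. Their other pairs are listed
below, where $\sigma$ has state $q$ and $\sigma'$ ranges over its
successor configurations:
\begin{align*}
A_q&:\ (\sigma,\sigma'),\ (\sigma',\sigma');\\
A_{\hat q}&:\ (\sigma,z_\sigma),\ (z_\sigma,z_\sigma),\
(z_\sigma,\sigma'),\ (\sigma,\sigma'),\quad
\text{if $q$ carries a transfer.}
\end{align*}

Condition M1 is trivial. Condition M4 holds because $\top\in A_p(w)$ for
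all $p$ and $w$. For M2, let $p\in P_0$. Closure under deletion makes
$A_p$ reflexive, hence dense. By closure under doubling,
$w\mathrel{A_p}u$ implies $p^{-1}K_w\subseteq p^{-1}K_u$, so $A_p$ is
transitive. Relations $A_q$ and $A_{\hat q}$ are transitive because no
$\sigma'$ has state $q$. They are dense through the loops at $\sigma'$,
$z_\sigma$, and $\top$.

It suffices to check M3 on generators. At $\sigma$, we have
$X^{-1}K_\sigma=X^*L_X$. That set is contained in $K_{\sigma'}$ unless
$X$ is cleared, and in $K_{z_\sigma}$ if $X$ is the source of the
transfer. The cases $m\preceq q$ and $\hat q\preceq q$ are immediate. At
$z=z_\sigma$, write $G=f_{a,b}(L_X)$. Then
\[
a^{-1}K_z\subseteq G=b^{-1}K_z\subseteq Y^*G=Y^{-1}K_z
\subseteq K_z\cap K_{\sigma'},
\]
which covers its three generators.

Next, $\pi$ holds everywhere. No world satisfies $\at_{q_f}$, and the
delegations required at $\sigma$ hold by construction. In P2, world
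$z_\sigma$ satisfies the second disjunct. Worlds $\sigma'$ and $\top$
satisfy the first, since their only $\hat q$-successor is $\top$. The
premise of P3 is false at $\sigma$: if a test of $X$ fails, then
$\sigma\mathrel{A_X}\bot$ refutes $[X]e$, and otherwise the successor
with state $q'$ refutes $[q](\at_{q'}\imp g)$.

Finally, induction on $v$ shows that $\st v$ holds at $w$ whenever
$v\in K_w$. So the initial configuration satisfies the premise of $\Phi$,
but not $g$.
\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
Derivability of propositional formulas without group principals is
$\mathbf F_\kappa$-hard, even when $\mathsf{says}$ is nested at most
three deep.
\end{theorem}

\begin{proof}
Combine theorem~\ref{thm:machines} with lemmas~\ref{lem:complete},
\ref{lem:derive}, and~\ref{lem:refute}.
\end{proof}

The derivation never uses hand-off, and the countermodel is classical. So
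hardness survives deleting hand-off, adding excluded middle, or both.

\begin{corollary}
No function in $\mathscr F_{<\kappa}$ bounds the size of a shortest
group-free derivation of a propositional theorem in terms of the size of
that theorem. In particular, $F_{\omega^\omega}$ does not.
\end{corollary}

\begin{proof}
Otherwise exhaustive search would put every problem of $\mathbf F_\kappa$
in $\mathscr F_{<\kappa}$. That contradicts the strictness of the
hierarchy~\cite[\S5]{Sch16}.
\end{proof}

\section{Decidability}

We now shrink an arbitrary countermodel to a finite one. Using
well-quasi-orders to obtain finite models is familiar from substructural
logic~\cite{BvA02}. The additional problem here is to preserve density.

Fix a local model that refutes $\phi_0$. Let $S$ consist of the
subformulas of $\phi_0$ and of all $[q](p\sfor q)$ with $p,q\in P$.

\paragraph*{Types and markers.}
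The \emph{type} $t(w)$ of a world is the set of formulas in $S$ that hold
there. Only types of worlds in the model are considered. A type $t$
determines a preorder $\preceq_t$. A pair $(t,p)$ \emph{loops} if $A_p$
relates two worlds of type $t$, possibly equal. In that case
$[p]\psi\in t$ implies $\psi\in t$, and by M3, $(t,q)$ loops for all
$q\preceq_tp$. A pair that does not loop is a \emph{marker}.

A looping pair will get a density witness by a self-loop. A marker will
record that another witness is owed.

\paragraph*{Loads.}
Let $\Lambda$ consist of the principals and markers. A \emph{demand} is a
formal expression $v\psi$ with $v\in\Lambda^*$ and $\psi\in S$. Its
length is $|v|$, and its subwords are obtained by deleting letters of
$v$. A \emph{load} is a subword-closed set of demands. For a load $D$,
let $D^j$ contain the demands all of whose subwords of length at most $j$
lie in $D$. We call $D^j$ a load of \emph{precision} $j$. There are
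finitely many loads of each precision, and
$D\subseteq D^{j+1}\subseteq D^j$.

For a type $t$ and load $D$, let $\out_p=\out_p(t,D)$, for $p\in P$, be
the least sets such that:
\begin{itemize}
\item $\xi\in\out_p$ if $p\xi\in D$, and $\psi\in\out_p$ if
$[p]\psi\in t$;
\item $\out_p$ is closed under prefixing $p$, and under prefixing $(t,p)$
if that pair is a marker; and
\item $\out_q\subseteq\out_p$ if $q\preceq_tp$.
\end{itemize}
These sets are monotone in $D$. Moreover, for loads $D$ and $E$,
\begin{equation}\label{eq:precision}
\out_p(t,D)\subseteq E\quad\text{implies}\quad
\out_p(t,D^{j+1})\subseteq E^j .
\end{equation}
To see this, consider a demand $u\xi$ generated from $q\xi\in D^{j+1}$,
and a subword $u'\xi'$ of length at most $j$. Then $q\xi'\in D$, so
$u\xi'\in E$, so $u'\xi'\in E$. Demands generated from $t$ already lie in
$E$.

\paragraph*{Environments.}
An \emph{environment} $\eta$ assigns to each marker $(t,p)$ a set
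$A_p(u)$, for some world $u$ of type $t$. A demand then denotes a set of
worlds. Let $\den\psi$ be the set where $\psi$ holds. For a principal $p$
and a marker $\mu$, let
\[
\den{p\xi}=\{w\in\den\xi:A_p(w)\subseteq\den\xi\},\qquad
\den{\mu\xi}=\begin{cases}\eta(\mu)&\text{if }\eta(\mu)\subseteq\den\xi,\\
\emptyset&\text{otherwise.}\end{cases}
\]
Each prefix acts monotonically and yields a subset of its argument. So
$D(w,\eta)=\{\xi:w\in\den\xi\}$ is a load. By M1, it increases along
$\le$.

\begin{lemma}\label{lem:out}
If $w\mathrel{A_p}u$, then $\out_p(t(w),D(w,\eta))\subseteq D(u,\eta')$
for some $\eta'$. If $(t(w),p)$ loops, one may take $\eta'=\eta$.
\end{lemma}

\begin{proof}
Let $t=t(w)$. Obtain $\eta'$ by reassigning each marker $(t,q)$ to
$A_q(w)$. No demand in $D(w,\eta)$ contains such a marker, since
otherwise $w\in\eta(t,q)$ and the pair would loop. So those demands keep
their denotations.

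By induction on the definition of $\out$, every $\xi\in\out_q$ satisfies
$A_q(w)\subseteq\den\xi$ under $\eta'$. The first clause is immediate.
The second uses transitivity and the choice of $\eta'$, and the third
uses M3. If $(t,p)$ loops, no reassigned marker occurs in $\out_p$.
\end{proof}

\paragraph*{Bad lists.}
We will attach to loads \emph{tags} from a fixed finite set: a tag is a
type, a marker, or a pair of these. A list of tagged loads is \emph{bad}
if no entry is contained in a later entry with the same tag. The next
lemma applies the method of residuals~\cite{Sim88,SS11} to such lists.

\begin{lemma}\label{lem:rank}
There is a number $K$, elementary in $|\phi_0|$, and a map $\rho$ from
finite bad lists of tagged loads of finite precision to ordinals at most
$\Omega=\omega^{\omega^{\omega^K}}$, which strictly decreases when a list
is extended. It is primitive recursive in $\Lambda$, $S$, the tags, and
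the list.
\end{lemma}

\begin{proof}
First we encode a load $D^j$. Let $v\psi\in D^j$. Write
$v=v_0a_1v_1\cdots a_lv_l$, where the $a_i$ are the letters at which the
prefix acquires a new subword of length at most $j$. Then
$l\le(|\Lambda|+1)^j$. If $B_i$ is the set of letters in $v_i$, every
word in $B_0^*a_1B_1^*\cdots a_lB_l^*$ has the same subwords of length at
most $j$ as $v$. Hence $\{v:v\psi\in D^j\}$ is a finite union of
products, each with at most $2(|\Lambda|+1)^j+1$ factors of the form
$B^*$ or $\{\eps,a\}$.

Let $\Theta$ be an alphabet with one letter for each such factor, each
member of $S$, and each tag, and let $K=|\Theta|$. Encode a tagged load
by a finite subset of $\Theta^*$ containing its tag, and each of its
products followed by the corresponding $\psi$. Every factor contains
$\eps$. So if $X$ precedes $Y$ in the encoding of a bad list, some
$x\in X$ is a subword of no member of $Y$.

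A \emph{pattern} is a product $B_0^*a_1B_1^*\cdots a_lB_l^*$ over
$\Theta$. Its weight is the natural sum of the $\omega^{|B_i|}$. Let
$x=x_0a_1\cdots a_lx_l$ and $y=y_0a_1\cdots a_ly_l$ match it, with $x$
not a subword of $y$. Then some $x_i=b_1\cdots b_r$ is not a subword of
$y_i$. Matching greedily gives
\[
y_i\in(B_i\setminus\{b_1\})^*\,b_1\cdots b_{s-1}\,
(B_i\setminus\{b_s\})^*\qquad\text{for some }1\le s\le r .
\]
So finitely many lighter patterns contain all such $y$.

A \emph{cover} is a finite list of patterns, standing for their union.
Give any list the natural sum of $\omega^\beta$ over the weights $\beta$
of its members. If $x$ lies in a cover $C$, replace one pattern
containing $x$ as above. This gives a lighter cover $C/x$ containing all
words of $C$ of which $x$ is not a subword.

Along a bad list, maintain a list of covers such that each possible next
entry is a subset of one of them. Begin with the single cover $\Theta^*$,
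so that the list has weight $\Omega$. When the entry $X\subseteq C$
arrives, replace $C$ by the covers $C/x$ for $x\in X$. The invariant
persists and the weight drops. Let $\rho$ be that weight. Each update is
primitive recursive.
\end{proof}

\paragraph*{Choosing a precision.}
Let $\ell(N)$ be the greatest length of a bad list whose entry number
$l=0,1,\dots$ has precision $N+2l+2$. It is finite by
lemma~\ref{lem:rank} and K\"onig's lemma. Put
\[
N_0=0,\qquad N_{i+1}=N_i+1+2\ell(N_i).
\]
Call $i$ \emph{stable} if for all $w,\eta$ there are $w',\eta'$ with
$t(w')=t(w)$ and $D(w,\eta)^{N_i}\subseteq D(w',\eta')^{N_{i+1}}$.
Counterexamples $D(w,\eta)^{N_i}$ for $i=0,1,\dots$, tagged by their
types, form a bad list. So there is a least stable index $I$.

For an environment $\eta$, marker $\mu$, and type $t$, define a load
$C_\mu$ and two families of loads:
\[
C_\mu=\bigcap_{z\in\eta(\mu)}D(z,\eta),\qquad
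\mathcal F_\mu=\{C_\mu\},\qquad
\mathcal F_{\mu,t}=\{D(z,\eta):z\in\eta(\mu),\ t(z)=t\}.
\]
Call $j$ \emph{good} for $\eta$ if, in each of these families, every
member $D$ satisfies $E^{j-1}\subseteq D^{j+1}$ for some member $E$. One
of $N_I+1,N_I+3,\dots,N_{I+1}$ is good. Otherwise the counterexamples
$D^{j+1}$, tagged by their families, would form a bad list of length
$\ell(N_I)+1$, because successive candidates differ by two. Choose such a
good value $j(\eta)$ for each $\eta$.

\paragraph*{Finite models.}
The new worlds are the pairs $x=(t_x,D_x)$ of the form
$(t(w),D(w,\eta)^{j(\eta)})$, ordered by inclusion in both components.
Their number is bounded by an elementary function of $|\phi_0|$ and
$N_{I+1}$. Atoms and delegations are read off $t_x$. Write $x\to_py$ if
$\out_p(x)\subseteq D_y$, or if $x=y$ and $(t_x,p)$ loops. Let
$x\mathrel{A'_p}y$ iff $x\le x'\to_py'\le y$ for some $x',y'$.

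\begin{lemma}\label{lem:finite}
This structure is a local model that refutes $\phi_0$.
\end{lemma}

\begin{proof}
Condition M1 is built in. Condition M3 follows from the third clause for
$\out$ and the downward closure of looping. For transitivity, consider
$x\to_py\le y'\to_pz$. If either arrow is a self-loop, it is absorbed by
$\le$. Otherwise $\out_p(x)\subseteq D_{y'}$. Since $\out_p(x)$ is closed
under prefixing $p$, it follows that
$\out_p(x)\subseteq\out_p(y')\subseteq D_z$.

For density, it suffices to split an arrow $x\to_py$. If $(t_x,p)$ loops,
use $x\to_px$. Otherwise $\mu=(t_x,p)$ is a marker. Let
$y=(t(w),D(w,\eta)^j)$ with $j=j(\eta)\ge1$. The set $\out_p(x)$ is
contained in $D_y$, contains the demand $p\sfor p$ of length zero, and is
closed under prefixing $\mu$. By the meaning of $\mu$,
\[
w\in\eta(\mu)\qquad\text{and}\qquad\out_p(x)\subseteq C_\mu^{\,j-1}.
\]
Write $\eta(\mu)=A_p(u)$. Density gives arbitrarily long $A_p$-paths from
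$u$ to $w$. On a long enough path, a type repeats at intermediate
positions. So there is a world $z$ with
$u\mathrel{A_p}z\mathrel{A_p}w$ such that $(t(z),p)$ loops.

Goodness provides $z'\in\eta(\mu)$ of the same type with
$D(z',\eta)^{j-1}\subseteq D(z,\eta)^{j+1}$. Let
$s=(t(z'),D(z',\eta)^j)$. By lemma~\ref{lem:out} and~\eqref{eq:precision},
\[
\out_p(s)\subseteq\out_p(t(z),D(z,\eta)^{j+1})\subseteq D_y .
\]
Goodness also gives
$\out_p(x)\subseteq C_\mu^{\,j-1}\subseteq C_\mu^{\,j+1}\subseteq D_s$.
Hence $x\to_ps\to_py$.

Next we show, by induction on $\psi\in S$, that $\psi$ holds at $x$ iff
$\psi\in t_x$. Only implication and $\mathsf{says}$ need comment. An
implication in $t_x$ persists along $\le$, and types are closed under
modus ponens. If $[p]\psi\in t_x$ and $x\le x'\to_py'\le y$, then
$\psi\in t_{y'}\subseteq t_y$, either by looping or because
$\psi\in D_{y'}$.

Conversely, let $x=(t(w),D(w,\eta)^j)$ with $j=j(\eta)>N_I$. If an
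implication fails at $w$, take a witness $u\ge w$. Then
$D_x\subseteq D(u,\eta)^{N_I}$. If $[p]\psi$ fails at $w$, take a witness
$u\in A_p(w)$. Then $\out_p(x)\subseteq D(u,\eta')^{N_I}$ for some
$\eta'$, by lemma~\ref{lem:out} and~\eqref{eq:precision}. In both cases,
stability gives a new world of type $t(u)$ whose load contains the
right-hand side, because all chosen precisions are at most $N_{I+1}$.
That world is the required witness.

So $\phi_0$ is refuted. Condition M4 follows as well, because $S$
contains every $[q](p\sfor q)$ and all types respect hand-off.
\end{proof}

\begin{theorem}[Decidability]\label{thm:upper}
Every propositional formula that is not derivable without group
principals fails in a finite local model. Derivability of propositional
formulas without group principals is in $\mathbf F_\kappa$.
\end{theorem}

\begin{proof}
The first claim follows from lemmas~\ref{lem:complete}
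and~\ref{lem:finite}. For the second, we bound $N_{I+1}$.

Let $x_0,\dots,x_{I-1}$ be the bad list of counterexamples to stability.
For $i\le I$, let $y_{i,0},y_{i,1},\dots$ be a list that attains
$\ell(N_i)$. The ordinals
\[
\Omega\cdot\omega\cdot\rho(x_0,\dots,x_{i-1})+
\rho(y_{i,0},\dots,y_{i,l-1})
\qquad(0\le i\le I,\ \ 0\le l\le\ell(N_i))
\]
lie below $\omega^\kappa$. They strictly decrease as $(i,l)$ increases
lexicographically, and there are at least $N_{I+1}/2$ of them.

The \emph{norm} of an ordinal is the largest coefficient in its
hereditary Cantor normal form. Term number $s=0,1,\dots$ above is
computed from at most $s$ loads, each of precision at most $2s$. By
lemma~\ref{lem:rank}, its norm is at most $f(|\phi_0|+s)$, for a fixed,
strictly increasing, primitive recursive $f$. With $h(x)=f(x+1)$, the
norm is thus at most $h^s(f(|\phi_0|))$.

Let $F_{h,\kappa}$ be defined like $F_\kappa$, but with $h$ in place of
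$F_0$. By the length function theorem for ordinals~\cite{Sch14}, a
decreasing list below $\omega^\kappa$ whose term $s$ has norm at most
$h^s(x)$, where $x\ge1$, has length at most $F_{h,\kappa}(x)$. Therefore
\[
N_{I+1}\le2F_{h,\kappa}(f(|\phi_0|)).
\]
Searching all local models of the resulting size takes time elementary in
this bound. Neither an elementary overhead nor a primitive recursive base
function changes the class $\mathbf F_\kappa$~\cite[corollary 4.3 and
lemma 4.6]{Sch16}.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:upper}, with
lemma~\ref{lem:complete}, prove theorem~\ref{thm:main}.

Our models do not interpret group principals, so we claim neither bound
for derivations that use them. The reduction also needs more principals
as its input grows, and we have not determined the complexity for a fixed
number of principals.

\end{document}
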